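# An Even-Exponent Dichotomy for Representation Learning in Context-Dependent Decision-Making

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms that learn a representation from sequential linear bandits usually reserve tasks for exploration and probe for context changes. We determine when this is necessary, by measuring the overhead over the exactly optimal agent that knows the context. Consider $S$ random tasks of $N$ rounds, drawn from $m$ contexts of rank $r$ in $\mathbb R^d$. On the Euclidean ball we prove that the overhead is $\Omega(d\sqrt{mrSN})$, however large $S$ is. The Euclidean ball turns out to be exceptional. On the $\ell_p$ ball with dual exponent $q$, for long enough tasks and almost every regular context, the optimal overhead has order $\sqrt S$ if $q$ is an even integer and $d>\binom{r+q-2}{r-1}$, and order $\log S$ otherwise. In the second case, an algorithm with no exploration tasks and no probes tracks $m$ hidden contexts at cost $O(m\log S)$. When task coefficients are visible, as in card sorting, a similar dichotomy holds for the total regret.

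## I. Introduction

People seldom interrupt their work to learn its structure. In the Wisconsin Card Sorting Task (WCST), a participant discovers the sorting rule, and notices when it changes, just by trying to sort correctly.

Algorithms modeled on this ability behave differently. Qin et al. [1] study linear bandit tasks on the Euclidean ball whose coefficients share an unknown $r$-dimensional subspace. Their algorithm alternates between exploring the representation and transferring it, and it probes outside the learned subspace to detect a new context. Over $S$ tasks from one context its regret is
$$\tilde O\big(d\sqrt{rSN}+Sr\sqrt N\big).\tag{1}$$
The second term is paid even when the representation is known. The first is the price of learning it.

We ask how far this price can be lowered. A lower bound of the form (1) does not answer the question, because for $S\ge d^2/r$ the first term is absorbed by the unspecified constant in the second. We therefore subtract the exact optimal regret of an agent that knows the context.

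**Related Work.** The journal version [2] of [1] analyzes several contexts. Yang et al. [3] prove a lower bound of the form (1) on the total regret. Duong, Wang and Zhang [4], [5] remove the task diversity assumption at the cost of an $S^{2/3}$ term. The algorithms in [1], [2], [4], [5] assume ellipsoidal action sets, and [5] leaves other sets as future work. A $\sqrt S$ term also appears in bounds for learning a task prior [6]. Tasks near an affine subspace are studied in [7].

It is known that exploration can be unnecessary when optimal behavior is informative. Hao, Lattimore and Szepesvári [8] show this for contextual bandits whose optimal arms span the space; see also [9]. The same principle separates logarithmic from square-root regret in pricing [10] and adaptive control [11]. In those problems the regressors are observed and the optimal policy is explicit. Here every task has hidden coefficients, and the optimal policy has no known closed form. Even exponents are also exceptional in the theory of $L_q$ isometries [12], which suggested our examples.

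**Paper Contribution.** First, we show that on the Euclidean ball the first term of (1) must be paid on top of the exact optimal regret. Second, we classify the $\ell_p$ balls, $1<p<\infty$, by whether the overhead is $\sqrt S$ or $\log S$. It is logarithmic for all but countably many $p$, including values arbitrarily close to $2$. The key step is that any optimal policy for a guessed context reveals the true one. Third, we show that in the logarithmic cases both exploration tasks and probes can be dropped. Finally, we classify the total regret when task coefficients are visible.

**Notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $\varphi$ for the standard normal density. Total variation and squared Hellinger distance satisfy $H^2:=1-\int\sqrt{dP\,dP'}\ge \mathrm{TV}^2/2$. Positive constants $c,C$ may change between lines and never depend on $S$ or $m$. "Almost every" refers to Lebesgue measure.

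## II. Problem Setup

Fix $r\ge2$, $d\ge2r$ and $1<p<\infty$. Put $k=r-1$ and $q=p/(p-1)$. The agent plays $S$ tasks for $N$ rounds each. In a task with coefficient $\theta$, it picks $x_t\in\mathcal A=\{x\in\mathbb R^d:\|x\|_p\le1\}$ and receives
$$y_t=x_t^\top\theta+\eta_t,$$
where the $\eta_t$ are independent standard normal. Let $\psi(\theta)_i=\operatorname{sgn}(\theta_i)|\theta_i|^{q-1}$. The best action and the instantaneous regret are
$$g(\theta)=\psi(\theta)/\|\theta\|_q^{q-1},\qquad \Delta(x,\theta)=\|\theta\|_q-x^\top\theta.$$

A *context* is a rank-$r$ matrix $B=[b,F]$ with $b\in\mathbb R^d$ and $F\in\mathbb R^{d\times k}$. Its tasks are
$$\theta=B\alpha=b+F\beta,\qquad \alpha=(1,\beta),$$
where $\beta$ is hidden, uniform on the Euclidean unit ball of $\mathbb R^k$, and drawn afresh for each task. As in [1], the tasks span an $r$-dimensional subspace and have norms bounded above and below. The contexts $B_1,\dots,B_S$ of the tasks are fixed in advance and form at most $m$ constant stretches.

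Call $B$ *regular* if all $r\times r$ minors of $B$ and all $k\times k$ minors of $F$ are nonzero. When $q$ is an odd integer, we also require each coordinate of $\theta$ to take both signs. Regular contexts form a nonempty open set, which has full measure unless $q$ is odd.

**Assumption 2.1.** The contexts lie in a known compact set $\mathcal C$ of regular contexts, of positive measure.

Let $J(B,\pi)$ be the expected reward of a single-task policy $\pi$, and let $V(B)=\max_\pi J(B,\pi)$. Backward induction gives a deterministic optimal policy $\pi_B$. We define the *overhead*
$$\mathcal E_S=\sum_{s=1}^S V(B_s)-\mathbb E\sum_{t=1}^{SN}y_t .$$
This is the agent's expected regret minus that of the best agent who knows the contexts. Given the past, any algorithm acts as a single-task policy, so each task contributes an amount $\mathcal E^{(s)}\ge0$.

For a single context $B$ we write $\mathcal E_S(B)$. The overhead has *rate* $\gamma_S$ on $\mathcal C$ if both of the following hold, where algorithms may know $S$:

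- Some algorithm has $\mathcal E_S(B)=O(\gamma_S)$ for almost every $B\in\mathcal C$.
- Every algorithm has $\limsup_S\mathcal E_S(B)/\gamma_S>0$ for almost every $B\in\mathcal C$.

Conditioning on the $\beta$'s and applying the chain rule shows that the transcript laws under two contexts satisfy
$$\mathrm{KL}(P_B\|P_{B'})\le\tfrac12\,\mathbb E_B\sum_t\big(x_t^\top(B'-B)\alpha_t\big)^2,\tag{2}$$
where $\alpha_t=(1,\beta_t)$ belongs to the task played in round $t$.

## III. The Cost of Learning a Representation

For integer $q$, let $D=\binom{r+q-2}{r-1}$ be the dimension of the space of forms of degree $q-1$ in $r$ variables.

**Theorem 3.1 (Even-Exponent Dichotomy).**

(a) *If $q$ is even and $d>D$, the rate is $\sqrt S$ on every $\mathcal C$, for every $N\ge2$.*

(b) *If $q$ is not an integer, the rate is $\log S$ on every $\mathcal C$, for every $N\ge N_0(p,\mathcal C)$.*

(c) *If $q$ is odd, or if $q$ is even and $d\le D$, almost every regular context is the center of a ball $\mathcal C$ on which the conclusion of (b) holds.*

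The Euclidean ball has $D=r$ and always falls under (a). Every $p>2$ falls under (b). For $p=4/3$ and $r=3$, the rate jumps from $\log S$ to $\sqrt S$ between $d=10$ and $d=11$. We prove the lower bounds first, then show that optimal play identifies the context, and finally give the algorithm.

### A. Limits of representation learning

Let $U_B=\operatorname{span}\{\psi(B\alpha):\alpha\in\mathbb R^r\}$ be the span of the best actions for $\operatorname{span}(B)$. The next lemma charges a policy for leaving $U_B$, without computing $V(B)$.

**Lemma 3.2 (Wasted Reward).** *For any policy $\pi$, let $\mu$ be the posterior mean of $\theta$ before round $N$. Then*
$$V(B)-J(B,\pi)\ge\mathbb E\,\Delta(x_N,\mu).\tag{3}$$
*If $p\le2$ and $\phi=\min_{\beta\in\mathbb R^k}\|b+F\beta\|_q$, then also*
$$V(B)-J(B,\pi)\ge\frac{(p-1)\phi}{2}\,\mathbb E\sum_{t=1}^N\operatorname{dist}(x_t,U_B)^2.\tag{4}$$

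*Proof.* Replacing the last action by $g(\mu)$ gives (3).

For (4), let $x_t'$ maximize $b^\top x'$ over $x'\in\mathcal A$ subject to $F^\top x'=F^\top x_t$. The gain $(x_t'-x_t)^\top\theta=b^\top(x_t'-x_t)$ does not depend on $\beta$. An agent who knows $B$ can therefore play $x'_t$, subtract the gain from the reward, and pass the result to $\pi$. This simulates $\pi$ exactly, so $V(B)-J(B,\pi)$ is at least the expected total gain. By the minimax theorem,
$$b^\top(x_t'-x_t)=\max_{x'\in\mathcal A}\inf_{\beta\in\mathbb R^k}(x'-x_t)^\top(b+F\beta)=\inf_{\beta\in\mathbb R^k}\Delta(x_t,b+F\beta).$$
The function $\|x\|_p^p/p$ is $(p-1)$-strongly convex on $\mathcal A$. At $g(\theta)$ it takes its maximum value $1/p$ and has gradient $\theta/\|\theta\|_q$. Hence
$$\Delta(x,\theta)\ge\tfrac{p-1}{2}\|\theta\|_q\,\|x-g(\theta)\|^2 .\tag{5}$$
Since $g(b+F\beta)\in U_B$, (4) follows. ∎

**Theorem 3.3 (Lower Bound on the Euclidean Ball).** *There are absolute constants $c,C_0>0$ with the following property. Let $p=2$, $N\ge C_0d^2$ and $S\ge mr$. For every algorithm there is a sequence of $m$ contexts, whose tasks satisfy $1\le\|\theta\|\le\sqrt3$, on which*
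$$\mathcal E_S\ge c\,d\sqrt{mrSN}.$$
*This holds even if the switching times are announced.*

This is a worst-case bound and does not use Assumption 2.1. It shows that no improvement of the within-task policy can recover the first term of (1). The posterior variance step follows [13].

*Proof of Theorem 3.3.* All constants here are absolute. Consider one block of $\tau=\lfloor S/m\rfloor\ge r$ tasks, and put $T=\tau N$ and $n=d-r\ge d/2$. Let the tasks be $\theta=(1,\beta,W\beta)$, where $W\in\mathbb R^{n\times k}$ has independent $\mathcal N(0,\epsilon^2)$ entries and $\epsilon^2=\sqrt{k/T}$. Split the actions accordingly as $x_t=(x_t^0,u_t,v_t)$, and put
$$L=\sum_{t\le T}\|v_t-Wu_t\|^2.$$
Let $\mathcal E(W)$ be the overhead of the block. If $\|W\|_{\rm op}\le1$, then $\operatorname{dist}(x_t,U_B)^2\ge\|v_t-Wu_t\|^2/2$. Thus (4) gives $\mathcal E(W)\ge\mathbb E[L\mid W]/4$.

We have $n\epsilon^2\le C_0^{-1/2}$. Gaussian norm bounds [14, Thm. 4.4.5] give
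$$\mathbb E\|W\|_{\rm op}^2\le Cn\epsilon^2,\qquad \mathbb E\big[(1+\|W\|_{\rm op})^2;\ \|W\|_{\rm op}>1\big]\le Ce^{-c/\epsilon^2}\le Ck/T.$$
So the event $\|W\|_{\rm op}>1$ contributes at most $Ck$ to $\mathbb EL$ and to $\mathbb E\,\mathcal E(W)$. Also $k\sqrt{C_0}\le n\sqrt{kT}\le T$. To obtain
$$\mathbb E\big[\mathcal E(W)\,\big|\,\|W\|_{\rm op}\le1\big]\ge cn\sqrt{kT},\tag{6}$$
it therefore suffices to prove $\mathbb EL\ge cn\sqrt{kT}$ under the assumption $\mathbb E\,\mathcal E(W)\le T/100$.

*The actions must be spread out.* Consider the policy that spends at most $N/100$ rounds evenly on the $k$ coordinates of $\beta$, forms the estimate $\hat\beta$, and then plays $g((1,\hat\beta,0))$. Since $\mathbb E\sqrt{1+\|\beta\|^2}\ge1+(\sqrt2-1)/3>1.13$, it earns at least $1.1N$ when $C_0$ is large. On the other hand, $x_t^\top\theta\le1+u_t^\top\beta_t+\|W\|_{\rm op}$. Hence $\mathbb E\sum_tu_t^\top\beta_t\ge0.08T$.

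Put $A=\sum_tu_tu_t^\top$ and $\Gamma=\sum_t\beta_t\beta_t^\top$. Duality of the nuclear and operator norms gives
$$\sum_tu_t^\top\beta_t\le\operatorname{tr}(A^{1/2})\,\|\Gamma\|_{\rm op}^{1/2}.$$
Since $\tau\ge k$, we have $\|\Gamma\|_{\rm op}\le CT/k$ with probability at least $0.99$ [14, Thm. 4.6.1]. The left side never exceeds $T$, so $\mathbb E\operatorname{tr}A^{1/2}\ge c\sqrt{kT}$.

*Uncertainty about $W$ remains.* Given the transcript and all the $\beta$'s, the stacked rows of $W$ are Gaussian with precision
$$\Lambda=\epsilon^{-2}I+\sum_t(v_t\otimes\beta_t)(v_t\otimes\beta_t)^\top.$$
The conditional mean of $L$ is therefore at least
$$\operatorname{tr}\big(\Lambda^{-1}(I_n\otimes A)\big)\ge(n\operatorname{tr}A^{1/2})^2/\operatorname{tr}\Lambda.$$
Moreover, $\operatorname{tr}\Lambda\le n\sqrt{kT}+2L+2T\|W\|_{\rm op}^2$. By Cauchy–Schwarz,
$$\mathbb EL\,\big(Cn\sqrt{kT}+2\,\mathbb EL\big)\ge cn^2kT.$$
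Thus $\mathbb EL\ge cn\sqrt{kT}$, which proves (6).

Finally, draw $W$ independently for each of $m$ blocks, conditioned on $\|W\|_{\rm op}\le1$. Earlier blocks act only as internal randomness for later ones, so (6) can be summed over the blocks. ∎

The next lemma shows that the obstruction is not confined to a few bad contexts.

**Lemma 3.4 (Lower Bounds at Almost Every Context).** *For every algorithm and almost every regular $B$, we have $\limsup_S\mathcal E_S(B)/\log S>0$. If $q$ is even and $d>D$, the same holds with $\sqrt S$ in place of $\log S$.*

*Proof.* By a countable covering, it suffices to work in a small closed ball around almost any regular context. Constants are uniform on this ball. We compare $B$ with $B'=\Phi_\epsilon(B)=[b+\epsilon w,F]$.

*Step 1: any $q$.* Choose a fixed $w$ such that all $(r+1)\times(r+1)$ minors of $[B,w]$ are nonzero on the ball. On a given history, the posterior means under $B$ and $B'$ have the form $\mu=b+F\bar\beta$ and $\mu'=b+\epsilon w+F\bar\beta'$, with $\|\bar\beta\|,\|\bar\beta'\|\le1$. Let $a=\mu/\|\mu\|_q$ and $a'=\mu'/\|\mu'\|_q$.

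By regularity, at least $d-r+1\ge r+1$ coordinates of $a$ have modulus at least $c$. By the choice of $w$, one of them satisfies $|a_i-a_i'|\ge c\epsilon$. Using strong convexity of $|\cdot|^q$ near $a_i$, and convexity in the other coordinates, we get $\|a+a'\|_q\le2-c\epsilon^2$. Hence $\Delta(x,\mu)+\Delta(x,\mu')\ge c\epsilon^2$ for every $x\in\mathcal A$.

Take $\epsilon_s=c/\sqrt{sN}$. By (2), the laws of the first $s$ tasks are within total variation $1/2$. Then (3) gives
$$\mathcal E^{(s)}(B)+\mathcal E^{(s)}(\Phi_{\epsilon_s}(B))\ge c/s.\tag{7}$$

*Step 2: $q$ even and $d>D$.* The $d$ forms $(B\alpha)_i^{q-1}$ are linearly dependent, so there is a unit vector $w\perp U_B$. Their coefficient matrix has constant rank near almost every context, so we may choose $w=w(B)$ smoothly.

Powers of $r$ independent linear forms are independent, so $w$ has more than $r$ nonzero entries. Each $\mu=b+F\bar\beta$ has fewer than $r$ zero entries. Hence $\sum_i\mu_i^{q-1}w_i=0$ and $\sum_i\mu_i^{q-2}w_i^2\ge c$. Taylor expansion gives $c_0>0$ such that, for small $\epsilon$,
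$$\Delta(x,\mu+\epsilon w)\ge\|\mu+\epsilon w\|_q-\|\mu\|_q-\epsilon w^\top x\ge2c_0\epsilon^2-\epsilon w^\top x.\tag{8}$$

Take $\epsilon=S^{-1/4}$ and $Z=\sum_{t\le SN}(w^\top x_t)^2$. Suppose that $\mathcal E_S(B)\le\delta\sqrt S$. Then (4) gives $\mathbb E_BZ\le C\delta\sqrt S$, and (2) gives $\mathrm{KL}(P_B\|P_{B'})\le C\delta$. For small $\delta$, the inequalities of Markov and Pinsker yield $P_{B'}(Z\le c_0^2\sqrt S/2)\ge1/2$.

On this event, $w^\top x_t\le c_0\epsilon$ in the last round of at least $S/2$ tasks. By (3) and (8), $\mathcal E_S(B')\ge c_0\sqrt S/4$. We conclude that
$$\max\{\mathcal E_S(B),\ \mathcal E_S(\Phi_{S^{-1/4}}(B))\}\ge c\sqrt S.\tag{9}$$

*Step 3: from pairs to almost every context.* Suppose that either claim fails on a set of positive measure. By Egorov's theorem, the relevant ratio tends to zero uniformly on a set $G$ of measure $|G|>0$. Since $\Phi_\epsilon$ tends to the identity in $C^1$, we have $|G\cap\Phi_\epsilon^{-1}G|\to|G|$.

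In the square-root case this contradicts (9). In the logarithmic case, integrating (7) over $G\cap\Phi_{\epsilon_s}^{-1}G$ gives $\int_G\mathcal E^{(s)}\ge c|G|/s$ for all large $s$. Summing over $s$ gives a contradiction. ∎

### B. Representation learning without exploration

Write $\Sigma=FF^\top$ and
$$\rho(B,B')=\|b-b'\|+\|\Sigma-\Sigma'\|.$$
Replacing $F'$ by $F'R$, with $R$ orthogonal, leaves the task law unchanged. By [15, Lemma 5.4],
$$\min_R\|F-F'R\|^2\le\frac{\|\Sigma-\Sigma'\|^2}{2(\sqrt2-1)\sigma_{\min}(F)^2}.$$
We may therefore *align* $B'$ with $B$ so that $\|B-B'\|\le C\rho(B,B')$.

Our first lemma is the counterpart, for optimal policies, of the quadratic transfer bound in [1].

**Lemma 3.5 (Loss Given an Estimated Context).** *For almost every $B\in\mathcal C$ there is $K_B<\infty$ such that*
$$V(B)-J(B,\pi_{B'})\le K_B\,\rho(B,B')^2\quad\text{for all }B'\in\mathcal C.$$

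*Proof.* For a deterministic policy,
$$J(B,\pi)=\mathbb E_\beta\int\Big(\sum_ty_t\Big)\prod_t\varphi(y_t-x_t^\top B\alpha)\,dy,$$
where each $x_t$ is a bounded function of the earlier rewards. On a large fixed ball, the Hessian of $J(\cdot,\pi)$ is thus bounded by a constant $K$ independent of $\pi$. Hence $V(B)+K\|B\|^2/2$ is convex there.

By Alexandrov's theorem [16], a convex function has a second-order expansion at almost every point. At such a point $B$ there are a matrix $G$ and a constant $K'$ with
$$|V(B+W)-V(B)-\langle G,W\rangle|\le K'\|W\|^2$$
throughout the ball. Align $B'$ with $B$ and write $B'=B+W$. For $\pi=\pi_{B'}$,
$$\begin{aligned}J(B,\pi)&\ge2J(B+W,\pi)-J(B+2W,\pi)-K\|W\|^2\\&\ge2V(B+W)-V(B+2W)-K\|W\|^2\\&\ge V(B)-(6K'+K)\|W\|^2.\qquad∎\end{aligned}$$

Under context $B$, the mean reward of an action $x$ ranges over the interval with center $b^\top x$ and radius $\|F^\top x\|$. The next condition asks that these intervals, taken at the best actions, distinguish contexts. Put
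$$f_{B,B'}(x)=\|F^\top x\|\,\big(|x^\top(b-b')|+|x^\top(\Sigma-\Sigma')x|\big).$$

**Assumption 3.6 (Action Diversity).** There is $\kappa>0$ such that
$$\mathbb E_\beta\, f_{B,B'}(g(B''\alpha))\ge\kappa\,\rho(B,B')\quad\text{for all }B,B',B''\in\mathcal C.$$

**Lemma 3.7.** *Assumption 3.6 holds for every $\mathcal C$ in case (b) of Theorem 3.1. In case (c), it holds on a small ball around almost every regular context $B_0$.*

*Proof.* Suppose not, and take triples along which $\mathbb E_\beta f_{B,B'}/\rho\to0$. In case (c), take them from balls shrinking to $B_0$. Along a subsequence the triples converge to some $B,B',B''$, and
$$(b-b',\ \Sigma-\Sigma')/\rho\to(v,M)\ne0.$$
Write $h_i=(B''\alpha)_i$ and $\psi=\psi(B''\alpha)$. By continuity, for $\|\beta\|\le1$,
$$F^\top\psi\ne0\quad\Longrightarrow\quad v^\top\psi=0\ \text{ and }\ \psi^\top M\psi=0.\tag{10}$$
We show that $v=0$ and $M=0$, a contradiction.

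*Non-integer $q$.* By regularity, every open set of $\beta$'s contains a segment on which $h_i=c_i(t-t_i)$, with $c_i\ne0$ and with distinct roots $t_i$ off the segment. There, $\psi_i$ is a nonzero multiple of a branch of $(t-t_i)^{q-1}$. Let $\mathsf T_i$ denote analytic continuation along a loop around $t_i$ alone. It multiplies $\psi_i$ by $\zeta=e^{2\pi\mathrm i q}\ne1$ and fixes the other coordinates.

Applying $\mathsf T_i-1$ to a linear relation shows that the $\psi_i$ are linearly independent on every open set. Hence $F^\top\psi\ne0$ on some open set, and (10) gives $v=0$. For $i\ne j$, applying $(\mathsf T_i-1)(\mathsf T_j-1)$ to $\psi^\top M\psi=0$ gives
$$2(\zeta-1)^2M_{ij}\psi_i\psi_j=0.$$
So $M$ is diagonal.

For the diagonal we use an argument from factor analysis [17]. Fix $i$, and choose disjoint $k$-element sets $I,I'$ that avoid $i$. By regularity there are unique vectors $u,u'$, supported on $I\cup\{i\}$ and $I'\cup\{i\}$, with $u_i=u'_i=1$ and $F^\top u=F'^\top u'=0$. They depend continuously on $F,F'$ and satisfy $u^\top(\Sigma-\Sigma')u'=0$. In the limit, $M_{ii}=u^\top Mu'=0$.

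*Integer $q$.* All three limits now equal $B_0$. After alignment, $(F-F')/\rho$ is bounded, so $M=WF^\top+FW^\top$ for some $W$. The vector $F^\top\psi$ is the gradient of the strictly convex function $\|b+F\beta\|_q^q/q$, so it vanishes at no more than one point. Thus (10) gives
$$v^\top\psi=0,\qquad (W^\top\psi)^\top(F^\top\psi)=0\qquad(\|\beta\|\le1).$$

The hyperplanes $h_i=0$ cut the ball into cells. On each cell, $\psi$ equals $\psi^\sigma=(\sigma_ih_i^{q-1})_i$ for some signs $\sigma_i$, all positive if $q$ is even. The two identities then hold for $\psi^\sigma$ as identities between forms in $\alpha$.

For almost every $B_0$ and every $\sigma$, the $r$ entries of $B_0^\top\psi^\sigma$ have no common nonzero complex root. Indeed, their resultant is a polynomial in $B_0$ that is nonzero at $B_0=[I_r,0]^\top$. Such forms, and any subset of them, are a regular sequence. In particular they are linearly independent, and all their polynomial relations are generated by the trivial skew-symmetric ones [18, Chs. 17–18]. Comparing degrees, we obtain a constant skew-symmetric matrix $A_\sigma$ with
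$$W^\top\psi^\sigma=A_\sigma F^\top\psi^\sigma .$$

Suppose that $q$ is even and $d\le D$. Powers of linear forms span all forms of their degree, so the $h_i^{q-1}$ are independent for almost every $B_0$. Hence $v=0$ and $W^\top=AF^\top$, where $A=A_\sigma$.

Suppose that $q$ is odd. Every hyperplane $h_i=0$ separates some pair of adjacent cells $\sigma,\sigma'$. For any such pair, $\psi^{\sigma'}-\psi^\sigma=\pm2h_i^{q-1}e_i$. This gives $v_i=0$ and
$$(A_{\sigma'}-A_\sigma)F^\top\psi^{\sigma'}=\pm2h_i^{q-1}(W^\top-A_\sigma F^\top)e_i.$$
The entries of $F^\top\psi^{\sigma'}$ are independent, so $A_{\sigma'}-A_\sigma$ has rank at most one. Being skew-symmetric, it is zero, and so is the right side. Any two cells are joined by a chain of adjacent cells. Hence all $A_\sigma$ equal one matrix $A$, and again $W^\top=AF^\top$.

In both cases $M=F(A^\top+A)F^\top=0$. ∎

The agent never observes these intervals. It sees one noisy reward at a time, and the posterior of $\beta$ also changes with the context. The next lemma shows that this change cannot conceal a movement of the endpoints.

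Let $\xi=(a,z,Q)$, where $a\in\mathbb R$, $z\in\mathbb R^k$, and $Q$ is a polynomial of degree at most two, identified with its coefficients. Let $P_\xi$ be the law of $a+z^\top\beta+\eta$ when $\beta$ has density proportional to $e^Q$ on the unit ball. Put
$$\delta(\xi,\xi')=|a-a'|+\big|\|z\|^2-\|z'\|^2\big|.$$

**Lemma 3.8 (Endpoints Are Visible).** *For each $K$ there is $c>0$ such that $\mathrm{TV}(P_\xi,P_{\xi'})\ge c\,\delta(\xi,\xi')$ whenever*
$$\|\xi\|,\|\xi'\|\le K,\qquad \|z\|\ge1/K,\qquad\|\xi-\xi'\|\le K\delta(\xi,\xi').$$

*Proof.* Otherwise there are such pairs $\xi_j\to\xi$ and $\xi_j'\to\xi'$ with $\mathrm{TV}/\delta_j\to0$.

If $\xi\ne\xi'$, then $\delta(\xi,\xi')>0$ and $P_\xi=P_{\xi'}$. Gaussian convolution is injective, so the supports $[a-\|z\|,a+\|z\|]$ of the noiseless laws agree. This contradicts $\delta(\xi,\xi')>0$.

If $\xi=\xi'$, pass to a limit $(\dot a,\dot z,\dot Q)$ of $(\xi_j'-\xi_j)/\delta_j$. It satisfies $|\dot a|+2|z^\top\dot z|=1$. By Fatou's lemma, the derivative of the density of $P_\xi$ in this direction vanishes. So does the derivative of the logarithm of its moment generating function. Thus, for every real $\lambda$,
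$$\lambda\,\mathbb E_\lambda[\dot a+\dot z^\top\beta]+\mathbb E_\lambda\dot Q-\mathbb E_0\dot Q=0,$$
where $\mathbb E_\lambda$ uses the density proportional to $e^{Q+\lambda z^\top\beta}$ on the ball. As $\lambda\to\pm\infty$, this density concentrates at $\pm z/\|z\|$. Dividing by $\lambda$ gives $\dot a\pm z^\top\dot z/\|z\|=0$. Hence $\dot a=z^\top\dot z=0$, a contradiction. ∎

Let $P_B^\pi$ be the law of the rewards in one task played with policy $\pi$.

**Theorem 3.9 (Optimal Play Identifies the Context).** *Under Assumption 3.6 there is $N_0$ such that, for each $N\ge N_0$, some $c>0$ satisfies*
$$\mathrm{TV}\big(P_B^{\pi_{B''}},P_{B'}^{\pi_{B''}}\big)\ge c\,\rho(B,B')\quad\text{for all }B,B',B''\in\mathcal C.$$

The guess $B''$ need not be close to the truth. This is what allows context changes to be noticed without probing.

*Proof of Theorem 3.9.* Assume $\rho=\rho(B,B')>0$. Explore-then-commit has regret $o(N)$ uniformly on $\mathcal C$, and so does $\pi_{B''}$ under $B''$. Hence in some round $t$ the expected regret is $o(1)$. Since $\Delta(\cdot,\theta)$ vanishes only at $g(\theta)$, compactness gives $\mathbb E_{B''}\|x_t-g(\theta)\|=o(1)$, again uniformly.

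The functions $f_{B,B'}/\rho$ are uniformly bounded and uniformly Lipschitz on $\mathcal A$. So $\mathbb E_{B''}f_{B,B'}(x_t)\ge\kappa\rho/2$ once $N\ge N_0$. For large $K$, the set
$$\mathcal H=\Big\{(y_1,\dots,y_{t-1}):\ f_{B,B'}(x_t)\ge\kappa\rho/4,\ \max_{u<t}|y_u|\le K\Big\}$$
therefore has probability at least $c$ under $B''$. On $\mathcal H$, the densities under any two contexts are within a constant factor. Hence $\mathcal H$ has probability at least $c$ under $B$ as well.

Align $B'$ with $B$ and fix a history in $\mathcal H$. Under $B$, the reward $y_t$ has conditional law $P_\xi$ with
$$a=b^\top x_t,\qquad z=F^\top x_t,\qquad Q(\beta)=-\tfrac12\sum_{u<t}(y_u-x_u^\top B\alpha)^2.$$
Define $\xi'$ in the same way from $B'$. Both are bounded, and $\|\xi-\xi'\|\le C\rho$. Moreover,
$$\|z\|\,\delta(\xi,\xi')=f_{B,B'}(x_t)\ge\kappa\rho/4.$$
Since $\|z\|\le C$ and $\delta\le C\rho$, this gives $\delta\ge c\rho$ and $\|z\|\ge c$. By Lemma 3.8, the conditional laws are at total variation distance at least $c\rho$. The expected distance between conditional laws is at most twice the distance between the joint laws, which completes the proof. ∎

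### C. Tracking contextual changes without probes

Our algorithm always plays an optimal policy for its current guess. It updates the guess by combining the fixed-share rule [19] with a tempered likelihood [20].

> **Algorithm 1: Transfer-Only Learning**
>
> **Input:** an $S^{-2}$-net $\mathcal N\subset\mathcal C$ with $\log|\mathcal N|\le C\log S$. Let $\omega_1$ be uniform on $\mathcal N$.
>
> **For** each task $s=1,\dots,S$:
> 1. Draw $\hat B_s\sim\omega_s$ and play the task with $\pi_{\hat B_s}$.
> 2. From this task, compute $\mathcal L_s(B)=\mathbb E_\beta\prod_t\varphi(y_t-x_t^\top B\alpha)$ for $B\in\mathcal N$.
> 3. Normalize $\omega_s\sqrt{\mathcal L_s}$ to a distribution $\tilde\omega_s$, and set $\omega_{s+1}=(1-\frac1S)\tilde\omega_s+\frac1{S|\mathcal N|}$.

**Theorem 3.10 (Upper Bound with Hidden Switches).** *Under Assumption 3.6, for $N\ge N_0$ and $S\ge2$, Algorithm 1 satisfies*
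$$\mathcal E_S\le C\,\big(\max_sK_{B_s}\big)\,m\log S,$$
*where $K_B$ is the almost everywhere finite constant of Lemma 3.5.*

The algorithm knows neither $m$ nor the switching times. Successive contexts may be arbitrarily close or arbitrarily short.

*Proof of Theorem 3.10.* Suppose first that every $B_s$ lies in $\mathcal N$. Put
$$Z_s=\sum_{B\in\mathcal N}\omega_s(B)\sqrt{\mathcal L_s(B)/\mathcal L_s(B_s)}.$$
Then $\omega_{s+1}(B_s)\ge(1-1/S)\,\omega_s(B_s)/Z_s$, and all weights lie in $[1/(S|\mathcal N|),1]$. Telescoping over each constant stretch gives
$$\sum_s(1-Z_s)\le-\sum_s\log Z_s\le m\log(4S|\mathcal N|).$$
Given the past and $\hat B_s$, the mean of $1-Z_s$ is
$$\sum_B\omega_s(B)\,H^2\big(P_B^{\pi_{\hat B_s}},P_{B_s}^{\pi_{\hat B_s}}\big)\ge c\sum_B\omega_s(B)\rho(B,B_s)^2,$$
by Theorem 3.9. Since $\hat B_s\sim\omega_s$, we get
$$\mathbb E\sum_s\rho(\hat B_s,B_s)^2\le Cm\log S.\tag{11}$$

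For general contexts, move each one to its nearest net point. By the bound (2), applied task by task, this changes the law of the run by $O(S^{-3/2})$ in total variation. It therefore changes the left side of (11) by $O(1)$. Lemma 3.5 turns (11) into the claim. ∎

*Proof of Theorem 3.1.* Lemma 3.4 gives all the lower bounds. Lemma 3.7 and Theorem 3.10 give the upper bounds in (b) and (c).

For (a), use the first $\lceil\sqrt S\rceil$ tasks to cycle through the pairs $(i,j)$, playing $e_i$ and $e_j$ in the first two rounds. Then $y_1$ and $y_1y_2$ have bounded variance and means $b_i$ and $b_ib_j+\Sigma_{ij}/(k+2)$. The point $\hat B\in\mathcal N$ that best fits the empirical moments satisfies $\mathbb E\rho(\hat B,B)^2=O(S^{-1/2})$. By Lemma 3.5, playing $\pi_{\hat B}$ in the remaining tasks gives total overhead $O(\sqrt S)$. ∎

## IV. Case Study: Visible Cards

In the model of the WCST in [1], the task changes in every round, and the agent sees the card that determines it. We mirror this by taking $N=1$ and showing $\alpha_t$ before the action. An agent who knows $B$ plays $g(B\alpha_t)$ and has no regret. The overhead is now the entire expected regret.

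**Theorem 4.1 (Dichotomy for the Total Regret).** *On a small ball around almost every regular context, the regret has rate $\sqrt S$ if $q$ is even and*
$$dr>\binom{r+q-1}{q}\qquad\text{or}\qquad(q,r,d)=(4,5,14).$$
*In all other cases it has rate $\log S$, and the bound of Theorem 3.10 holds.*

The mechanism is the spanning condition of [8], and the new part is to decide when it holds. In the isolated case $(4,5,14)$, counting parameters predicts the wrong rate.

*Proof of Theorem 4.1.* Call $B$ *rigid* if
$$\sum_i\psi(B\alpha)_i\,(W\alpha)_i=0\quad\text{for all }\|\beta\|\le1\tag{12}$$
forces the $d\times r$ matrix $W$ to vanish.

*Which contexts are rigid.* For non-integer $q$, apply $\mathsf T_i-1$ to (12), as in Lemma 3.7. For odd $q$, subtract the polynomial identities on two cells adjacent across $h_i=0$. Both give $(W\alpha)_i\equiv0$, so every regular context is rigid.

For even $q$, (12) describes the kernel of the map $W\mapsto\sum_i(B\alpha)_i^{q-1}(W\alpha)_i$ into the forms of degree $q$. The kernel is nonzero if $dr>\binom{r+q-1}{q}$, which always holds for $q=2$. For $q\ge4$ we use the Alexander–Hirschowitz theorem [21]. It states that for generic $B$ this map has rank $\min\{dr,\binom{r+q-1}{q}\}$, except when $q=4$ and $(r,d)\in\{(3,5),(4,9),(5,14)\}$, where the rank is one less. The first pair violates $d\ge2r$, the second has $dr=36>35$, and the third has $dr=70=\binom84$. So almost every context is non-rigid in the stated cases, and almost every regular context is rigid otherwise.

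In both situations, Lemma 3.5 holds with $\|B-B'\|$ in place of $\rho$, because $J$ is now linear in $B$.

*Rigid contexts.* By continuity, $\mathbb E(g(B''\alpha)^\top W\alpha)^2\ge c\|W\|^2$ for all $B''$ in a small ball. Under the policy $x=g(B''\alpha)$, the laws of $(\alpha,y)$ for $B$ and $B'$ therefore satisfy
$$H^2=\mathbb E\big[1-e^{-(x^\top(B-B')\alpha)^2/8}\big]\ge c\|B-B'\|^2.$$
The proof of Theorem 3.10 now applies with $\mathcal L_s(B)=\varphi(y_s-x_s^\top B\alpha_s)$. Steps 1 and 3 of Lemma 3.4, with $\mu=B\alpha$ and $\mu'=B'\alpha$, give the matching lower bound.

*Non-rigid contexts.* Cycling through the actions $e_i$ for $\lceil\sqrt S\rceil$ rounds and averaging $y_t\alpha_t$ estimates $B$ with mean squared error $O(S^{-1/2})$. Committing to this estimate gives the upper bound.

For the lower bound, choose a smooth unit solution $W(B)$ of (12), which exists near almost every context. Repeat Step 2 of Lemma 3.4 with $B'=B+\epsilon W$ and with $w_t=W\alpha_t$ in place of $w$. Since $w_t^\top g(B\alpha_t)=0$, inequality (5) gives $\mathbb E_BZ\le C\mathcal E_S(B)$, as before.

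The polynomial $\sum_i(B\alpha)_i^{q-2}(W\alpha)_i^2$ is nonnegative and nonzero. It is therefore at least $c$ with probability at least $0.9$, uniformly on a small ball. So (8) holds in at least $3S/4$ rounds, with probability tending to one. When also $Z\le c_0^2\sqrt S/2$, at least $S/4$ of these rounds lose $c_0\epsilon^2$ or more. This proves (9), and Step 3 finishes the proof. ∎

## V. Concluding Remarks

The conflict between exploring a representation and transferring it depends on the action set. On the Euclidean ball, the price in [1] is unavoidable even when measured against the exact optimum. On most $\ell_p$ balls, the best actions for a low-dimensional family of tasks reveal the whole representation, and the price is logarithmic.

These results have limits. The constants in the upper bounds and the threshold $N_0$ are not explicit, and Algorithm 1 is not computationally efficient. In Section III the improvement concerns the overhead, while the regret of the informed agent remains linear in $S$. Our tasks are independent draws from an affine family, and for odd $q$ we assumed that every coordinate changes sign. Explicit constants and more general task sequences remain open.
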